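# Provisioning Cloud Resources from Utilization Alone: Matching Regret Bounds for Separable Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud provider observes utilization, which is demand truncated at the allocated amount. We determine what this censoring costs in the provisioning model of Comden et al., with linear allocation and shortage costs, $d$ resources of separate capacity $R$, and a switching cost given by an absolute norm. Suppose that an unconstrained offline optimum scales up by at most $L\ge R$ in total over $T$ timeslots, and let $N=RT/L$. For fixed model parameters, the minimax regret against that optimum is $\Theta(L\ln N/\ln\ln N)$ as $N\to\infty$. It is $O(L)$ when past demand is visible, and the known guarantee for online gradient descent is $O(L\sqrt N)$. With switching price $\alpha$ and net shortage price $G$, the leading constant lies between $G(\lfloor 2\alpha/G\rfloor+1)$ and $2\alpha+G$, so it is exact when $2\alpha/G$ is an integer. The upper bound is deterministic. The lower bound holds for randomized algorithms, even with predictions of any lookahead whose error budgets are $GL\ln^2N$.

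**Additional Key Words and Phrases:** online optimization; switching costs; censored demand; lower bounds

## 1 INTRODUCTION

A provider that allocates resources to a virtual machine pays for the capacity it supplies, for the demand it fails to serve, and for every change of allocation. Comden et al. [5] analyze several control methods for this problem. Their dynamic regret bounds are $O(\sqrt{LT})$ for Online Gradient Descent (OGD) and $O(B_T+\sqrt{LT})$ for Online Balanced Descent. Here $L$ limits the path length of the offline solution and $B_T$ is a budget on prediction error. In their experiments they measure the path length of the unconstrained optimum and use it to interpret which method performs best.

They also point out that their traces record utilization rather than demand. They leave the resulting feedback effects, and the provisioning of several resource types, for future work. The distinction matters because a fully used allocation does not show how much more was needed. The provider can find out only by allocating more, and that may be wasted on a short burst which the optimum ignores.

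We ask how far their bounds can be improved when only utilization is observed and the unconstrained optimum has a short path. We use the cost function of their experiments, summed over a fixed number of resources with separate capacities. Let $L\ge R$ bound the upward movement of the optimum, and put

$$N=RT/L,\qquad \lambda(N)=\ln N/\ln\ln N .$$

Our contributions, as $N\to\infty$, are the following.

1. A deterministic algorithm has regret at most $(2\alpha+G+o(1))L\lambda(N)$. The demand itself may fluctuate arbitrarily. The number of resources and the switching norm affect the leading constant only through $G$. (Section 4.1)
2. Every randomized algorithm has worst-case regret at least $(G(\lfloor2\alpha/G\rfloor+1)-o(1))L\lambda(N)$. The two constants are within a factor of two. They coincide when $2\alpha/G$ is an integer, as in the example trajectories of [5]. (Section 4.2)
3. With a prediction error budget $B$ above a fixed multiple of $L$, the minimax regret is $\Theta(\min\{B,L\lambda(N)\})$. With visible past demand it is $O(L)$, even without predictions. (Section 4.3)

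## 2 RELATED WORK

Against *all* comparators of path length $L$, the order $\sqrt{LT}$ is optimal for online convex optimization [16]. Our upper bounds concern instances on which the path constraint does not bind. Zhang et al. [15] prove an $\Omega(\sqrt{LT})$ bound with switching costs that applies to such instances too, but its dimension grows with $T/L$.

With full information in one dimension, Lazy Capacity Provisioning [9] exceeds the optimal cost by at most a constant times the optimum's switching cost. Our Theorem 4 is an error-tolerant variant of that idea and serves as a baseline. In higher dimensions, Sellke [14] gives a $(d+1)$-competitive algorithm, and Christianson [3] shows that linear growth in $d$ is necessary in every norm. Online Balanced Descent [2] avoids this growth under additional assumptions. These results assume that the current cost function is known.

Censored demand is a classical topic in inventory control. Huh and Rusmevichientong [6] use the fact that sales reveal a subgradient. Besbes and Muharremoglu [1] study the price of censoring for stationary demand, and Lugosi et al. [10] treat arbitrary demand sequences. Perez-Salazar et al. [13] allocate a shared cloud resource from limited feedback and prove an $\Omega(\sqrt T)$ lower bound in a queueing model. None of these bounds is in terms of the path length of an optimum with switching costs.

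The closest work in technique concerns search by comparisons. Karp et al. [8] study probing for an unknown bandwidth. Paes Leme et al. [11] track a moving value with absolute loss within logarithmic factors of its total variation. In our problem the tracked point is the offline optimum. It depends on future demand, and a single observation generally does not say on which side of the allocation it lies.

We borrow three ideas: cumulative-sum tests from Page [12], geometric growth from TCP slow start [7], and, for the lower bound, the distribution from online bidding in which probability is inversely proportional to size [4].

## 3 PROBLEM FORMULATION

### 3.1 Model

Demands $y_t$ and allocations $x_t$ lie in $\mathcal X=[0,R]^d$, and $x_0\in\mathcal X$ is given. The cost of a path $x$ is

$$\mathrm{cost}(x)=\sum_{t=1}^T\big(f(x_t,y_t)+\alpha\|x_t-x_{t-1}\|\big),\qquad f(x,y)=\sum_{i=1}^d\big(c_ix_i+p_i(y_i-x_i)^+\big),\tag{1}$$

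where $\alpha>0$ and $p_i>c_i>0$. For $d=1$ this is problem (19) of [5].

The norm is *absolute*, meaning that it depends only on the absolute values of the coordinates, and the coordinate vectors have norm one. All $\ell_p$ norms qualify. Both the norm and its dual $\|\cdot\|_*$ are then monotone in the absolute values and lie between the $\ell_\infty$ and $\ell_1$ norms. We write

$$b=p-c,\qquad G=\|b\|_*,\qquad p_{\max}=\max_ip_i .$$

For a vector $v$ and a set $A$ of resources, $v_A^+$ has coordinates $\max\{v_i,0\}$ on $A$ and zero elsewhere.

We view each resource as a stack of *levels* $z>0$. The marginal cost of level $z$ in slot $t$ is

$$g_{t,i}(z)=\begin{cases}-b_i,& z\le y_{t,i},\\ c_i,& z>y_{t,i}.\end{cases}$$

It is nondecreasing in $z$, and

$$f(x,y_t)-f(u,y_t)=\sum_i\int_{u_i}^{x_i}g_{t,i}(z)\,dz.\tag{2}$$

### 3.2 Online Optimization from Utilization

In slot $t$ the provider chooses $x_t$ and then observes $\min\{x_{t,i},y_{t,i}\}$ for every $i$. This determines $g_{t,i}(z)$ for all $z\le x_{t,i}$. Unserved demand, and hence the shortage cost, is not observed.

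An *optimal path* minimizes (1) over $\mathcal X^T$ with no path constraint. The *regret* of an algorithm is its cost minus this minimum.

**Definition 1.** *The upward length of a path $u$ with $u_0=x_0$ is $\sum_t\|(u_t-u_{t-1})^+\|$. Let $\mathcal Y_T(L)$ be the set of demand sequences for which some optimal path has upward length at most $L$. The minimax regret $\mathcal V_T(L)$ is the infimum, over randomized online algorithms, of the supremum of expected regret over $\mathcal Y_T(L)$.*

We count upward movement because censoring hides only the levels above the allocation. The full path length is at least the upward length, and it is at most $d(2L+R)$ when the upward length is at most $L$. For $d=1$ it is twice the upward length, up to an additive $R$.

In asymptotic statements, $d$, the norm, $R$, $c$, $p$ and $\alpha$ are fixed, and implied constants may depend on them. Limits are taken as $N=RT/L\to\infty$, uniformly over $L\ge R$.

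### 3.3 Prediction Error Model

With a prediction window $w\ge1$, the provider receives $\hat y_{t|t},\dots,\hat y_{t+w-1|t}\in\mathcal X$ before choosing $x_t$. We use the error budgets of [5].

**Definition 2.** *The predictions have budget $B$ if, for every $k\le w$,*

$$\sum_{t=k}^T\sup_{x\in\mathcal X}\big|f(x,y_t)-f(x,\hat y_{t|t-k+1})\big|\le B .$$

*Let $\mathcal V_T(L,B)$ be the minimax regret over demands in $\mathcal Y_T(L)$ and predictions with budget $B$.*

Predictions can be ignored, so $\mathcal V_T(L,B)\le\mathcal V_T(L)$. All our bounds are uniform in $w$.

## 4 ONLINE ALGORITHMS AND THEIR LIMITS

### 4.1 No Predictions

An optimal path never holds a level throughout an interval in which that level costs more than $2\alpha$. Nor does it go without a level throughout an interval in which that level would save more than $2\alpha$. Lemma 6 in the appendix proves this and a joint version for several resources.

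Adaptive Headroom Control (AHC) turns these facts into tests. For each resource it keeps a target $x_i$ and a set $F_i\subseteq(0,x_i]$ of *confirmed* levels, which is a finite union of intervals. The *headroom* is $m_i=x_i-|F_i|$, where $|F_i|$ denotes length. To *confirm length $\ell$* is to add to $F_i$ the lowest unconfirmed levels of total length $\ell$.

A subscript $t$ denotes the value in force during slot $t$, and $h_{t,i}=g_{t,i}(x_{t,i})$. The target may exceed $R$. In that case the provider allocates $R$ and sees the demand itself.

---

**Algorithm 1** Adaptive Headroom Control (AHC)

*Parameters:* $\rho\ge2$ and $0<\epsilon<R$. Let $n=\lceil\log_\rho(R/\epsilon)\rceil$ and $s_j=\epsilon\rho^j$.

Start with $F_i=(0,x_{0,i}]$ and $x_i=x_{0,i}+\epsilon$. In slot $t$, allocate $\min\{x_i,R\}$ of each resource and observe the utilization. Then take the following steps in order, where $I$ ranges over intervals of slots ending at $t$.

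1. **Expire.** Remove from each $F_i$ every level $z$ such that $\sum_{\tau\in I}g_{\tau,i}(z)>2\alpha$ for some $I$ starting after $z$ was last confirmed.
2. **Release.** For each $i$, test whether $\sum_{\tau\in I}h_{\tau,i}>2\alpha$ for some $I$ starting after the last release of $i$. If so, lower $x_i$ by $(m_i-\epsilon)/2$, remove the part of $F_i$ above the new $x_i$, and confirm the length just removed.
3. **Raise.** For $j=0,\dots,n-1$, scale $j$ *fires* if some $I$ starting after its last firing satisfies
$$\Big\|\Big(-\sum_{\tau\in I}h_\tau\Big)^+_A\Big\|_*>2\alpha,\qquad A=\{i: m_{\tau,i}\ge s_j\text{ for all }\tau\in I\}.$$
When it fires, raise $x_i$ by $(2\rho+1)s_j$ and confirm length $s_j$, for **every** resource $i$.

---

A firing is evidence that the optimum has moved by about $s_j$ in some resource. AHC then buys headroom at the next scale for all resources. Sharing the evidence in this way keeps a factor of $d$ out of the leading term.

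**Theorem 1.** *On every demand sequence in $\mathcal Y_T(L)$, the regret of AHC is at most*

$$(2\alpha+G)\Big(\Big\lceil\log_\rho\frac R\epsilon\Big\rceil+d-1\Big)L+8d(2\alpha+p_{\max})\big(R+\epsilon T+15\rho dL\big).\tag{3}$$

The proof is in Appendix A.2. The first term pays for catching up with the optimum, and the second mainly pays for overshooting it.

**Corollary 2.** *For $L\ge R$ and $N\to\infty$, $\ \mathcal V_T(L)\le(2\alpha+G+o(1))\,L\lambda(N)$.*

*Proof.* Take $\epsilon=L/T$ and $\rho=\ln N/(\ln\ln N)^2$. Then $\log_\rho(R/\epsilon)=(1+o(1))\lambda(N)$, and the second term of (3) is $O(\rho L)=o(L\lambda(N))$. □

If $L$ is unknown, the parameters chosen for $L=R$ give the same bound with $\lambda(T)$ in place of $\lambda(N)$, for all $L\ge R$ at once.

### 4.2 A Lower Bound for Every Algorithm

Our main result shows that the factor $\lambda(N)$ is unavoidable.

**Theorem 3.** *Let $L\ge R$ and $B\ge GL\ln^2N$. As $N\to\infty$,*

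$$\mathcal V_T(L)\ \ge\ \mathcal V_T(L,B)\ \ge\ \Big(G\Big(\Big\lfloor\frac{2\alpha}G\Big\rfloor+1\Big)-o(1)\Big)L\lambda(N).$$

*In particular, if $2\alpha/G$ is an integer, both minimax regrets equal*

$$(2\alpha+G+o(1))\,L\,\frac{\ln N}{\ln\ln N}.$$

The proof is in Appendix A.3. Demand arrives in episodes of widely varying size. An algorithm that ramps up quickly wastes capacity in the many small episodes, while one that ramps up slowly loses demand in the rare large ones.

Small episodes also contain bursts of $\lfloor2\alpha/G\rfloor$ slots, which the optimum can ignore. From below, a burst looks like a larger episode. The algorithm must therefore outlast a possible burst at every step of its ramp, and this gives the constant.

The example trajectories of [5] use $c=0.0005$, $p=0.0035$ and $\alpha=0.036$, so that $2\alpha/G=24$. The error budgets fitted there are linear in $T$. Any budget $\beta T$ with fixed $\beta>0$ exceeds $GL\ln^2N$ for large $N$. At those prices, predictions known only to satisfy such a budget do not improve even the leading constant of the worst-case regret.

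### 4.3 Utilizing Predictions

Much smaller budgets do help. Let $\hat g_{t,i}$ be the marginal cost computed from $\hat y_{t|t}$.

---

**Algorithm 2** Level Hysteresis (LH)

Initially, level $z\in(0,R]$ of resource $i$ is on if $z\le x_{0,i}$. In each slot, allocate the total length of the levels that are on. After slot $t$, consider the intervals $I$ that end at $t$ and start after the level's last switch.

- Switch an on level off if $\sum_{\tau\in I}\hat g_{\tau,i}(z)>4\alpha$ for some such $I$.
- Switch an off level on if $\sum_{\tau\in I}\hat g_{\tau,i}(z)<-4\alpha$ for some such $I$.

---

**Theorem 4.** *On $\mathcal Y_T(L)$ with prediction budget $B$, LH has regret $O(L+R+B)$. If demand is revealed after each slot, LH run on the true demands needs no predictions and has regret $O(L+R)$.*

The proof is in Appendix A.4. Together with Theorem 3, it shows that censoring increases the minimax regret by an unbounded factor. The next theorem shows that under censoring the linear dependence on $B$ is necessary.

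**Theorem 5.** *There is a constant $C_0$, depending only on the model parameters, such that for $L\ge R$, $B\ge C_0L$ and all sufficiently large $N$,*

$$\mathcal V_T(L,B)=\Theta\big(\min\{B,\ L\lambda(N)\}\big).$$

The proof is in Appendix A.5.

### 4.4 Algorithm Selection

Table 1 collects the bounds. OGD can be run from utilization because the subgradient $h_t$ is observed. Under the conditions of Theorem 5, it is order-optimal to use LH when $B\le GL\lambda(N)$ and AHC otherwise.

**Table 1.** Regret on $\mathcal Y_T(L)$, for $L\ge R$ and $N\to\infty$.

| Information | Algorithm | Upper bound | Lower bound for all algorithms |
|---|---|---|---|
| Utilization | OGD [5] | $O(L\sqrt N)$ | |
| Utilization | AHC | $(2\alpha+G+o(1))L\lambda(N)$ | $(G(\lfloor2\alpha/G\rfloor+1)-o(1))L\lambda(N)$ |
| Utilization and predictions, $B\ge C_0L$ | LH or AHC | $O(\min\{B,L\lambda(N)\})$ | $\Omega(\min\{B,L\lambda(N)\})$ |
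| Past demand | LH | $O(L)$ | |

## 5 CONCLUSION

For the separable costs (1), a provider that sees only utilization pays worst-case regret of order $\ln N/\ln\ln N$ for each unit by which the optimum scales up. The leading constant is $2\alpha+G$ when $2\alpha/G$ is an integer. For other prices we locate it within a factor of two but do not determine it.

The lower-order terms decay slowly, and we make no empirical claim for AHC. It remains open whether the same rate holds when several virtual machines share one capacity, so that headroom for one must be taken from another.

## A PROOFS

### A.1 Optimality Conditions

Formula (1) makes sense for paths in $\mathbb R^d$. Clipping a path to $\mathcal X$ does not increase its cost, because demands lie in $\mathcal X$ and the norm is absolute. An optimal path is therefore optimal among all paths in $\mathbb R^d$.

**Lemma 6.** *A path $u$ in $\mathcal X$ is optimal if and only if there are vectors $\pi_1,\dots,\pi_{T+1}$ with $\pi_{T+1}=0$ such that, for all $t\le T$,*

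$$\|\pi_t\|_*\le\alpha,\qquad\langle\pi_t,u_t-u_{t-1}\rangle=\alpha\|u_t-u_{t-1}\|,\qquad\gamma_t:=\pi_{t+1}-\pi_t\in\partial_xf(u_t,y_t).\tag{4}$$

*In that case every path $x$ satisfies*

$$\begin{aligned}\mathrm{cost}(x)-\mathrm{cost}(u)\ \ge\ \sum_tD_t,\qquad D_t:=f(x_t,y_t)-f(u_t,y_t)-\langle\gamma_t,x_t-u_t\rangle\ge0 .\end{aligned}\tag{5}$$

*Moreover, the following hold for every interval $I$ and all points $z_t\in\mathbb R^d$.*

*(a) If $z_{t,i}\le u_{t,i}$ throughout $I$, then $\sum_{t\in I}g_{t,i}(z_{t,i})\le2\alpha$.*

*(b) If $z_{t,i}>u_{t,i}$ throughout $I$ for all $i\in A$, then $\|(-\sum_{t\in I}g_t(z_t))_A^+\|_*\le2\alpha$, where $g_t$ acts coordinatewise.*

*Proof.* By the sum rule, (4) says that zero is a subgradient at $u$ of the finite convex function (1). Summation by parts, with $x_0=u_0$ and $\pi_{T+1}=0$, gives

$$\mathrm{cost}(x)-\mathrm{cost}(u)=\sum_tD_t+\sum_t\big(\alpha\|x_t-x_{t-1}\|-\langle\pi_t,x_t-x_{t-1}\rangle\big).$$

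Every term on the right is nonnegative, which proves (5).

We have $g_{t,i}(z)\le\gamma_{t,i}$ for $z\le u_{t,i}$, and $g_{t,i}(z)\ge\gamma_{t,i}$ for $z>u_{t,i}$. The sum $\sum_{t\in I}\gamma_t$ telescopes and so has dual norm at most $2\alpha$. Monotonicity of the dual norm now gives (a) and (b). □

### A.2 Theorem 1

*Proof.* Fix an optimal path $u$ of upward length at most $L$. The total rise of each coordinate $u_i$ is then at most $L$. Since clipping does not increase cost, it suffices to bound the regret of the target path $x$.

The following facts are immediate from the algorithm.

- At all times $F_i\subseteq(0,x_i]$ and $m_i\ge\epsilon$.
- Only a release lowers $x_i$ or $m_i$. It leaves at least half of the headroom. The new headroom equals the fall in $x_i$ plus $\epsilon$.
- A firing of scale $j$ adds $2s_{j+1}$ to every headroom.

**Step 1: total size of the firings.** Let $S$ be the sum of $s_j$ over all firings. We show that $S\le6dL$.

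Follow the potential $\Phi_i=|(0,u_i]\setminus F_i|$ through every move of $u$ and every individual operation of the algorithm. It starts at zero and changes as follows.

- Moves of $u$ increase it by at most $L$ in total.
- An expiry after slot $t$ increases it only through levels $z\le u_{t,i}$. By Lemma 6(a), the interval causing the expiry contains a slot with $u_i<z$. Thus $u_i$ crosses $z$ upward within that interval. Different expiries of the same level use disjoint intervals, so expiries contribute at most $L$ in total.
- A release does not increase it, because confirmed levels are replaced by lower levels of the same total length.
- A firing of scale $j$ replaces it by $(\Phi_i-s_j)^+$.

The total increase of $\Phi_i$ is therefore at most $2L$.

Consider a firing of scale $j$ with interval $I$ and set $A$. By Lemma 6(b) there are $i\in A$ and a *witness slot* $\tau\in I$ with $u_{\tau,i}\ge x_{\tau,i}$. In that slot $\Phi_i\ge m_{\tau,i}\ge s_j$. Assign the firing to this $i$.

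If $\Phi_i$ is positive just after the firing, then the firing lowered it by $s_j$. The firings of this kind assigned to $i$ have total size at most $2L$.

Otherwise, charge the firing to the excursion of $\Phi_i$ above zero that contains $\tau$. That excursion is over once the firing is complete, and any later firing of scale $j$ has a later witness slot. So each excursion is charged at most once per scale, and only by scales that do not exceed its height. Since $\rho\ge2$, its charges sum to at most twice its height. The heights sum to at most $2L$, so these firings have total size at most $4L$.

Summing over $i$ gives $S\le6dL$.

**Step 2: movement.** Put $Z=R+\epsilon T+15\rho dL$, and note that $(2\rho+1)S\le15\rho dL$. For each resource, summing over individual operations gives these bounds.

| Quantity | Bound |
|---|---|
| Total rise of $x_i$, including the initial $\epsilon$ | $\epsilon+(2\rho+1)S\le Z$ |
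| Total fall of $x_i$ | $R+(2\rho+1)S\le Z$ |
| Total fall of $u_i$ | $R+L\le Z$ |
| Total length expired | $R+S\le Z$ |
| Total length confirmed after the start | $S+\text{fall of }x_i\le2Z$ |
| Sum of the headrooms just after releases | $\text{fall of }x_i+\epsilon T\le Z$ |

In particular, the switching cost of $x$ is at most $2\alpha dZ$.

By (2), the remaining regret comes from two kinds of levels. A level is in *surplus* if $u_{t,i}<z\le x_{t,i}$, and it then costs $g_{t,i}(z)$. It is in *deficit* if $x_{t,i}<z\le u_{t,i}$, and it then costs $-g_{t,i}(z)\le-h_{t,i}$.

**Step 3: surplus.** Fix $i$ and $z$, and take the maximal runs of slots in which $z$ is in surplus. Cut them into pieces whenever $z$ enters or leaves $F_i$. While $z$ is unconfirmed, also cut at each release of $i$.

On a confirmed piece, the expiry test shows that all slots but the last cost at most $2\alpha$ together. On an unconfirmed piece, the release test gives the same bound, because $g_{t,i}(z)\le h_{t,i}$. Each piece thus costs at most $2\alpha+c_i$.

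A piece can begin only if $u_i$ falls across $z$, or $x_i$ rises across $z$, or $z$ expires, or $z$ is confirmed, or $z$ is an unconfirmed level in $(0,x_i]$ just after a release. By Step 2, the number of pieces, integrated over $z$, is at most $6Z$. Surplus therefore costs at most $6Z(2\alpha+c_i)$ for resource $i$.

**Step 4: deficits created by a release.** Consider a maximal run of slots, starting at $a$, in which $z$ is in deficit. By Lemma 6(a), no interval inside the run can cause a release of $i$. Hence:

> (∗) At most one release of $i$ occurs at the ends of the slots of the run. None occurs if there was a release at the end of slot $a-1$.

Suppose first that $z\le u_{a-1,i}$. Then $a\ge2$ and $x_{a,i}<z\le x_{a-1,i}$. So a release occurred at the end of slot $a-1$, and $z-x_{a,i}\le m_{a,i}$. By (∗), neither $x_i$ nor $m_i$ decreases during the run.

Since $\epsilon\le m_{a,i}\le x_{a,i}<R\le s_n$, there is $j<n$ with $s_j\le m_{a,i}<s_{j+1}$. A firing of scale $j$ would lift $x_i$ above $z$, so none occurs before the last slot of the run. Resource $i$ belongs to the set $A$ of scale $j$ for every interval inside the run. The sum of $-h_{t,i}$ over all slots but the last is therefore at most $2\alpha$, and the run costs at most $2\alpha+b_i$.

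The number of such runs, integrated over $z$, is at most the total fall of $x_i$. They cost at most $Z(2\alpha+b_i)$ for resource $i$.

**Step 5: deficits created by the optimum.** Every other deficit run starts in a slot $a$ with $u_{a-1,i}<z\le u_{a,i}$. Fix $a$ and let $\delta=(u_a-u_{a-1})^+$.

For $\xi\in(0,1]$, let $A_t(\xi)$ be the set of $i$ with $\delta_i>0$ whose level $u_{a-1,i}+\xi\delta_i$ is in deficit in all of the slots $a,\dots,t$. These sets decrease with $t$. The runs of this kind that start at $a$ cost at most

$$\int_0^1\sum_{t\ge a}\ \sum_{i\in A_t(\xi)}(-h_{t,i})\,\delta_i\;d\xi .\tag{6}$$

Fix $\xi$. Let $t_{-1}=a-1$. For $0\le j<n$, let $t_j$ be the first slot after $t_{j-1}$ at whose end scale $j$ fires, or $T$ if there is none. We claim that for $0\le j\le n$,

$$t>t_{j-1}\ \text{ and }\ i\in A_t(\xi)\quad\Longrightarrow\quad m_{t,i}\ge s_j .$$

For $j=0$ this is $m_i\ge\epsilon$. For $j\ge1$, the firing at $t_{j-1}$ leaves headroom at least $2s_j$, and by (∗) it is halved at most once. This proves the claim. Since $s_n\ge R$, the set $A_t(\xi)$ is empty for $t>t_{n-1}$.

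Cut the slots with $A_t(\xi)\ne\emptyset$ after each $t_j$ and whenever $A_t(\xi)$ shrinks. This gives at most $n+d-1$ blocks. Take a block inside $(t_{j-1},t_j]$ with constant set $A'$, and let $I$ be the block without its last slot. Scale $j$ did not fire during $I$, so the claim and monotonicity give

$$\Big\|\Big(-\sum_{t\in I}h_t\Big)^+_{A'}\Big\|_*\le2\alpha .$$

The slots of $I$ thus contribute at most $2\alpha\|\delta\|$ to the integrand of (6). The last slot contributes at most $\langle b,\delta\rangle\le G\|\delta\|$. Hence (6) is at most $(2\alpha+G)(n+d-1)\|\delta\|$.

Summing over $a$ gives the first term of (3). Steps 2, 3 and 4 together contribute at most $8d(2\alpha+p_{\max})Z$, which is the second term. □

### A.3 Theorem 3

Choose $v\ge0$ with $\|v\|=1$ and $\langle b,v\rangle=G$. Put

$$P=\langle p,v\rangle,\qquad r=\Big\lceil\frac{4\alpha}{\min_i\min\{b_i,c_i\}}\Big\rceil,\qquad\kappa=\tfrac12\min_{i:\,v_i>0}c_iv_i .$$

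We prove a more flexible statement, which is also used for Theorem 5.

**Lemma 7.** *Fix $\eta\in(0,1/6]$ and an integer $0\le q\le2\alpha/G$. Let $L\ge R$ and let $N$ be sufficiently large. For every integer $1\le n\le\lambda(N)-2$ there is a distribution on $\mathcal Y_T(L)$ under which every algorithm, given all-zero predictions, has expected regret at least*

$$(1-3\eta)\,G(q+1)\,nL .$$

*These predictions have budget $P(n+r)L$ if $q=0$, and budget $P(n(q+1)+r)L\ln N$ in general.*

*Proof.* Set

$$K=\ln N,\qquad H=n(q+1),\qquad\Delta=\eta R,\qquad\delta_j=\Delta K^{j-n-1}\quad(0\le j\le n).$$

**The demands.** Each episode independently draws a size $\delta$ with

$$\Pr(\delta=\Delta)=\omega,\qquad\Pr(\delta=\delta_j)=\frac{\omega\eta\Delta}{n\delta_j}\quad(0\le j<n),$$

where $\omega$ normalizes the probabilities. Thus $\mathbb E\delta=(1+\eta)\omega\Delta$. It also draws an independent offset $\sigma$, uniform on $\{0,\dots,q+r-1\}$.

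An episode consists of $r$ *idle* slots with zero demand, followed by $H$ *search* slots and $r$ *closing* slots with demand $\delta v$. There is one exception. If $\delta\ne\Delta$ and $(t+\sigma)\bmod(q+r)<q$, then the $t$-th search slot is a *burst* slot, with demand $K\delta v$. All these demands lie in $\mathcal X$.

A new episode starts whenever the sizes so far sum to at most $L-\Delta$. After the last episode, demand is zero. The total size then lies between $(1-\eta)L$ and $L$.

Since $K^{n+2}\le N$, there are at most $L/\delta_0\le T/(\eta\ln N)$ episodes. Each has $o(\ln N)$ slots, and $T\ge N$. For large $N$ they therefore fit in the horizon with at least $r$ slots to spare.

The error of a zero prediction in slot $t$ is $\langle p,y_t\rangle$. Summing over slots gives the stated budgets.

**The optimum.** Let $u_t=\delta v$ in search and closing slots, and $u_t=0$ otherwise. Its upward length is the total size, which is at most $L$. We construct vectors satisfying (4).

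Outside bursts $u_t=y_t$, so $\partial_xf(u_t,y_t)=\prod_i[-b_i,c_i]$. Over $r$ such slots, $\pi$ can move linearly between any two points of dual norm at most $\alpha$, with

$$|\gamma_{t,i}|\le2\alpha/r\le\tfrac12\min\{b_i,c_i\}.\tag{7}$$

In a burst $u_t\le y_t$, so $\gamma_t=-b$ is a subgradient.

Let $\pi^+=\alpha b/G$. Choose $\pi_1$ with $\|\pi_1\|_*\le\alpha$ and $\langle\pi_1,-x_0\rangle=\alpha\|x_0\|$, and continue as follows.

- During the idle slots, move $\pi$ to $\pi^+$. This satisfies (4) at the rise to $\delta v$.
- Keep $\pi=\pi^+$ until the first burst. If there are no bursts, keep it there throughout the search.
- During a burst, use $\gamma_t=-b$. The dual norm of $\pi$ stays at most $\alpha$ because $qG\le2\alpha$. In the next $r$ slots return linearly to $\pi^+$, stopping early if the search ends.
- During the closing slots, move to $-\pi^+$. This satisfies (4) at the fall to zero.
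- After the last episode, move to $0$ in $r$ slots and stay there.

By Lemma 6, $u$ is optimal, so the demand sequence is in $\mathcal Y_T(L)$. The regret is at least the sum of the nonnegative terms $D_t$ in (5). Outside bursts,

$$D_t=\sum_i\Big((c_i-\gamma_{t,i})(x_{t,i}-u_{t,i})^++(b_i+\gamma_{t,i})(u_{t,i}-x_{t,i})^+\Big).\tag{8}$$

**The algorithm's ramp.** Consider an episode that starts. Condition on the algorithm's random bits and on all earlier episodes. The idle slots reveal nothing about $(\delta,\sigma)$.

Let $\tilde x_1,\dots,\tilde x_H$ be the allocations the algorithm would make in the search if every resource with $v_i>0$ were always reported fully used, and every other resource unused. This sequence does not depend on $(\delta,\sigma)$. The algorithm follows it up to and including the first slot in which some resource with $v_i>0$ is allocated more than its demand.

Let $\tau_j$ be the first $t$ such that $\tilde x_{t,i}>\delta_jv_i$ for some $i$ with $v_i>0$. Put $\tau_j=H+1$ if there is none. Call $j\in\{0,\dots,n-1\}$ *fast* if

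$$\tau_{j+1}\le\min\{\tau_j+q,\ H\},$$

and let $\phi$ be the number of fast indices.

**Fast indices are costly in small episodes.** Let $j$ be fast. Suppose that $\delta=\delta_j$ and $(\tau_{j+1}+\sigma)\bmod(q+r)=q$. The second event has probability $1/(q+r)$. Then the slots $\tau_j,\dots,\tau_{j+1}-1$ are burst slots with demand $\delta_{j+1}v$, and slot $\tau_{j+1}$ is not a burst slot.

Every resource with $v_i>0$ is therefore fully used in all search slots before $\tau_{j+1}$. So the algorithm plays $\tilde x_{\tau_{j+1}}$, which exceeds $K\delta_jv_i$ for some $i$ with $v_i>0$. By (7) and (8), $D_t\ge\kappa(K-1)\delta_j$ in that slot.

The contribution of size $\delta_j$ to the expected sum of $D_t$ over the episode is thus at least

$$\frac{\omega\eta\Delta}{n\delta_j}\cdot\frac{\kappa(K-1)\delta_j}{q+r}\ \ge\ \omega\Delta\,G(q+1).\tag{9}$$

The last inequality holds for large $N$, uniformly in $n$, because $K/n\ge\ln\ln N$.

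**The other indices are costly in large episodes.** We have

$$\tau_n-1\ge(n-\phi)(q+1).$$

This is clear if $\tau_n=H+1$. Otherwise every $\tau_j$ is at most $H$, and each index that is not fast has $\tau_{j+1}\ge\tau_j+q+1$.

Suppose that $\delta=\Delta$. Then $\gamma_t=0$ during the search. In every search slot before $\tau_n$, the algorithm allocates at most $\Delta v_i/K$ of each resource with $v_i>0$. By (8), each such slot has $D_t\ge(1-1/K)G\Delta$. The contribution of size $\Delta$ is therefore at least

$$(1-1/K)\,\omega\Delta\,G(q+1)(n-\phi).\tag{10}$$

**Summation.** Add (10) to the $\phi$ contributions (9). The conditional expectation of the sum of $D_t$ over the episode is at least

$$(1-1/K)\,\omega\Delta\,G(q+1)n=\frac{1-1/K}{1+\eta}\,G(q+1)n\;\mathbb E\delta .$$

Whether an episode starts depends only on earlier episodes. Summing over episodes therefore replaces $\mathbb E\delta$ by the expected total size, which is at least $(1-\eta)L$. Once $1/K\le\eta$, the resulting factor is at least $(1-\eta)^2/(1+\eta)\ge1-3\eta$. □

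*Proof of Theorem 3.* Apply Lemma 7 with $q=\lfloor2\alpha/G\rfloor$ and $n=\lfloor\lambda(N)\rfloor-2$. The budget needed is $O(L\ln^2N/\ln\ln N)$, which is below $GL\ln^2N$ for large $N$. Since $\eta$ can be arbitrarily small, the lower bound follows. If $2\alpha/G$ is an integer, then $G(q+1)=2\alpha+G$, and Corollary 2 gives the matching upper bound. □

### A.4 Theorem 4

*Proof.* Fix an optimal path $u$ of upward length at most $L$. Say that $u$ has level $z$ of resource $i$ on in slot $t$ if $z\le u_{t,i}$. For a fixed pair $(i,z)$, let $M$ be the number of switches of LH, let $M^*$ be the number of switches of $u$, and let

$$E=\sum_t|g_{t,i}(z)-\hat g_{t,i}(z)| .$$

Choose one triggering interval for each switch of LH. These intervals are disjoint. Call a switch *sound* if its interval contributes at most $2\alpha$ to $E$. At most $E/(2\alpha)$ switches are unsound.

For a sound switch, the true sum over its interval has the predicted sign and absolute value above $2\alpha$. By Lemma 6(a) or (b), $u$ is in LH's new state in some slot of that interval. Count the common initial state as a sound switch at time zero. Every pair of consecutive switches that are both sound then accounts for a distinct switch of $u$. Hence

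$$M\le M^*+E/\alpha .$$

There are at most $M+M^*$ maximal runs on which the two states are constant and different. By the switching rule, the excess marginal cost of such a run is at most $4\alpha+p_i$ plus its contribution to $E$.

Since $g_{t,i}$ is nondecreasing, its integral over $(0,x_{t,i}]$ is at most its integral over the levels that are on. By (2), the regret is at most

$$\sum_i\int_0^R\big((4\alpha+p_i)(M+M^*)+E+\alpha M\big)\,dz=O\Big(\sum_i\int_0^R(M^*+E)\,dz\Big).$$

Here $\sum_i\int M^*dz\le d(2L+R)$. Also,

$$\sum_i\int_0^RE\,dz=\sum_t\sum_ip_i\,|y_{t,i}-\hat y_{t|t,i}|\le2B .$$

For the last inequality, evaluate the supremum in Definition 2 at the point with $x_i=0$ where $y_{t,i}>\hat y_{t|t,i}$ and $x_i=R$ elsewhere. Then do the same with the inequality reversed, and add. This proves the first claim.

The allocation of LH in slot $t$ uses $\hat g_\tau$ only for $\tau<t$. If past demand is visible, we may take $\hat g=g$, so that $E=0$. □

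### A.5 Theorem 5

*Proof.* The upper bound is the smaller of the bounds in Corollary 2 and Theorem 4.

For the lower bound, let $C_0=2P(r+1)$. Apply Lemma 7 with $\eta=1/6$, $q=0$ and

$$n=\min\Big\{\lfloor\lambda(N)\rfloor-2,\ \Big\lfloor\frac B{PL}\Big\rfloor-r\Big\}.$$

The zero predictions have budget $P(n+r)L\le B$. For $B\ge C_0L$ and large $N$,

$$n\ge\tfrac12\min\{\lambda(N),\ B/(PL)\}\ge1 .$$

Therefore

$$\mathcal V_T(L,B)\ \ge\ \tfrac12GnL\ \ge\ \tfrac G4\min\{L\lambda(N),\ B/P\}.\qquad\square$$
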